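# Pan-Private Spectral Sparsification of Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data structure for graph streams whose *memory* is differentially private, jointly with all of its outputs. After every update it returns a spectral sparsifier of the last $W$ updates, with relative error $\rho$ and additive error $\mathrm{poly}(\log nW,1/\rho)/\epsilon$. It satisfies pure $\epsilon$-pan-privacy, runs in polynomial time, and stores $n\cdot\mathrm{poly}(\log nW,1/\rho)$ words. The earlier private data structure for this problem has additive error $\widetilde O(\sqrt n/\epsilon)$ and uses $\widetilde O(n^3)$ space. Our algorithm measures each edge once, in a way that depends on earlier noisy measurements. Gaussian sketches without such feedback must incur error of order $\sqrt n$.

## 1 Introduction

The Laplacian of a graph determines its cuts, its random walks and much of its community structure. When the graph records contacts or transactions, its edges arrive over time and are sensitive. Publishing only private statistics does not protect edges that remain on the server, where a breach or a subpoena can reach them. *Pan-privacy* (Dwork et al., 2010b) therefore requires the internal state to be private too.

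Arora, Upadhyay and Upadhyay (2021) initiated private spectral analysis over sliding windows. They maintain a collection of noisy graphs, with additive error $\widetilde O(\sqrt n/\epsilon)$ and space $\widetilde O(n^3)$, and note that the method extends to continual release and pan-privacy. They ask whether this accuracy is tight, and whether the space must be cubic in $n$ or can be quadratic.

Later work improved the accuracy for static graphs. For maximum degree $d$, the spectral error was reduced to $\widetilde O(d)$ by Liu et al. (2024) and to $\widetilde O((nd)^{1/4})$ by Fan et al. (2026). For cuts with relative error, a line of work starting with Aamand et al. (2025) reached additive error $\widetilde O(n)$ in polynomial time (Eliáš et al., 2026; Liu and Meng, 2026). These algorithms compute on the stored input graph, which a pan-private algorithm cannot do. For some learning problems this restriction has an exponential cost (Cheu and Ullman, 2021).

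We show that for graph spectra the cost is at most polylogarithmic. A data structure with private memory achieves polylogarithmic additive error in nearly linear space, for every order of the edges. This answers both questions of Arora et al. (2021) in the pan-private model.

**Notation.** We write $\mathrm{Id}$ for the identity, $|\cdot|$ for the Euclidean norm, and $\pm A\preceq B$ for $-B\preceq A\preceq B$. Products of weight vectors are entrywise, and $\log$ has base 2. The notation $\widetilde O$ hides polynomials in $\log(nW)$ and $1/\rho$, and also in $\log(1/\delta)$ for earlier work.

## 2 Problem setup and main results

The vertex set $[n]$, $n\ge2$, is public. An update names a pair of vertices and adds a weight in $[0,1]$ to it. Two streams are *neighboring* if they differ in one update. We use pan-privacy against one intrusion (Dwork et al., 2010b; Amin et al., 2020), with continual outputs.

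**Definition 1.** An adversary sees every output. At one moment of its choice between updates, it also sees the entire memory, and the algorithm is not told. The algorithm is *$\epsilon$-pan-private* if, on neighboring streams, the probabilities of any set of such views differ by a factor of at most $e^\epsilon$.

A Laplacian $\widetilde L$ is a *$(\rho,\zeta)$-approximation* of $L$ if
$$(1-\rho)L-\zeta\,\mathrm{Id}\preceq \widetilde L\preceq(1+\rho)L+\zeta\,\mathrm{Id}.$$
Both Laplacians annihilate constant vectors, so $\mathrm{Id}$ can be replaced by $L_{K_n}/n$.

Throughout, $\epsilon\in(0,1]$ and $\rho,\beta\in(0,1/2]$. Accuracy is for an arbitrary stream fixed in advance. A word holds a real number. We charge unit cost for elementary operations, Laplace sampling, and solving the monotone scalar equation (4).

### 2.1 Main results

**Theorem 1.** *There is an $\epsilon$-pan-private algorithm for streams of any length that outputs, after each update, a graph with $\widetilde O(n)$ edges and nonnegative weights. At each time, with high probability, its Laplacian is a $(\rho,\zeta)$-approximation of the Laplacian of the last $W$ updates, where*
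$$\zeta=\mathrm{poly}(\log nW,1/\rho)/\epsilon .$$
*The algorithm stores $\widetilde O(n)$ words and takes amortized time $\mathrm{poly}(n,\log W,1/\rho)$ per update.*

| | Input | Guarantee | Additive error | Private memory |
|---|---|---|---|---|
| Arora et al. (2021) | window | spectral | $\widetilde O(\sqrt n)$ | $\widetilde O(n^3)$ words |
| Fan et al. (2026) | static | spectral, $\rho=0$ | $\widetilde O((nd)^{1/4})$ | no |
| Eliáš et al. (2026); Liu and Meng (2026) | static | cuts | $\widetilde O(n)$ per cut | no |
| Theorem 1 | window | spectral | $\widetilde O(1)$ | $\widetilde O(n)$ words |

*Table 1: Bounds for constant $\epsilon$. The first three rows use $(\epsilon,\delta)$-privacy.*

Theorem 1 follows from a stronger statement about synthetic streams.

**Theorem 2.** *Let $K=\lceil C_0\rho^{-1}\log^2(nT/\beta)\rceil$ for a large absolute constant $C_0$. There is an $\epsilon$-pan-private algorithm for streams of length $T$ that emits, after each update, a graph with weights in $[0,64K]$. With probability at least $1-\beta$, simultaneously for all time intervals, the Laplacian emitted during the interval is a $(\rho,K^{80}/\epsilon)$-approximation of the Laplacian received during it. The algorithm stores $O(nK^{38})$ words and takes time $n^2K^{O(1)}$ per update.*

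The exponents are chosen to keep the proof simple. The result is asymptotic, and the algorithm is not practical as stated.

*Proof of Theorem 1.* Apply Theorem 2 with $T=W$, accuracy $\rho/4$ and $\beta=1/\mathrm{poly}(nW)$, restarting every $W$ updates. Lemma 1 below covers the privacy of restarts. Each window meets at most two runs. Add $1/(W\binom n2)$ to every emitted weight, which changes the Laplacian of a window by at most $2\,\mathrm{Id}$.

We now use Braverman et al. (2020, Theorem 2.6). Consider $D'$ rows in $\mathbb R^n$ such that every consecutive block has condition number at most $\kappa$. Their algorithm stores $O(n\rho^{-2}\log D'\log\kappa)$ rows and runs in nearly input-sparsity time. With high probability it returns rescaled rows whose Gram matrix is within $1\pm\rho/4$ of that of the window.

Feed it the weighted incidence vectors of the emitted edges. Start a copy every $W$ updates and discard it after $2W$. The nonzero Laplacian eigenvalues of any block lie between $1/(Wn^4)$ and $O(KWn^2)$, so $\kappa=\mathrm{poly}(nWK)$. This step is post-processing, so its memory and outputs preserve privacy. ∎

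## 3 Proof of Theorem 2

Polylogarithmically many adaptive matrix–vector products suffice to recover a Laplacian approximately (Jambulapati et al., 2023). Running such a method here meets two obstacles. Each product would need another pass over the edges. Moreover, the vectors being multiplied can concentrate on a few edges, and noise then fails to hide those edges.

We reduce the problem to *matching* part of the real stream with part of a proposed synthetic stream (Section 3.2). We replace the passes by a cascade of online least-squares filters that all run at once (Sections 3.3 and 3.4). A threshold rule keeps the energy in the cascade small (Section 3.5). A repair procedure bounds the influence of every edge while keeping the filters linear (Section 3.6). Finally, any spectral mismatch would make the energy grow exponentially, so there is none (Section 3.7).

Several ingredients have precedents:

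- Approximating a constant fraction of the weight and recursing follows Ghazi et al. (2025) and Eliáš et al. (2026).
- The threshold rule is a form of defensive forecasting (Vovk et al., 2005).
- Lemma 2 adapts the $H^\infty$ bound for least mean squares (Hassibi et al., 1996) and the monotonicity of resistor networks (Minty, 1960).
- Spending independent copies on successive decisions is sketch switching (Ben-Eliezer et al., 2020).
- Controlling a sum of matrices through ordered products with a complex parameter is the idea of the multivariate Golden–Thompson inequality (Sutter et al., 2017; Garg et al., 2018). Recent work on online PCA (arXiv:2612.21107) averages over step sizes for a related purpose.

### 3.1 Counters and privacy

Expand each update into $\binom n2$ *slots*, one for each pair, in a fixed order. There are $D=T\binom n2$ slots. Slot $i$ has a public signed incidence vector $b_i$ and a private weight $x_i\in[0,1]$, which is zero unless the update names that pair. Neighboring streams differ in at most two slots. For an interval $J$ of slots, put
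$$L_J(a)=\sum_{i\in J}a_ib_ib_i^\top .$$

We fix the parameters
$$N=2^K,\quad k=K^8,\quad m=K^{10},\quad \eta=\tfrac12K^{-4},\quad \vartheta=K^{-13},$$
$$\Lambda=K^6,\quad \sigma=K^{45}/\epsilon,\quad \gamma=K^{59}/\epsilon .$$
By the choice of $C_0$, we may assume that $K$ exceeds any absolute constant, that $D^2\le N$, and that $K/N\le\beta$.

A *counter* receives a number $\alpha_i$ in each slot. Before receiving it, the counter returns the *reading*
$$\sum_{i'<i}\alpha_{i'}\langle b_i,b_{i'}\rangle+\xi_i .$$

We implement it with one binary tree per vertex (Dwork et al., 2010a; Chan et al., 2011). List the slots incident to a vertex $v$. When a dyadic interval of this list begins, create an accumulator holding a fresh $\mathrm{Lap}(\sigma)$ variable. Add $\alpha_ib_i(v)$ to it for each slot of the interval. When the interval ends, add another fresh $\mathrm{Lap}(\sigma)$ variable and *release* the result. The noise is never stored separately.

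A reading needs only the latest release of each length at the two endpoints. A counter therefore takes $O(nK)$ words and $O(K)$ time per slot. The vector $\xi$ is a fixed linear function of the counter's Laplace variables, whatever its inputs are, and $\mathbb E\xi_i^2\le8K\sigma^2$.

Let $\mathrm{clip}$ denote projection onto $[-\Lambda,\Lambda]$. Call a quantity *public* if it is a function of the releases so far and of auxiliary coins.

**Lemma 1.** *Suppose an algorithm runs at most $K^{37}$ counters at any time, with inputs $\alpha_i'+\mathrm{clip}(x_i\alpha_i'')$, where $\alpha_i',\alpha_i''$ are public. If its outputs and all memory other than open accumulators are public, it is $\epsilon$-pan-private.*

*Proof.* Give the adversary the auxiliary coins, all releases, and the accumulators open at the intrusion. For each such accumulator, subtract the observed value from its later release. This is an invertible change of the view.

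The view is now a sequence of numbers. Each is a signed sum of inputs plus one or two Laplace variables that appear in no other number and are independent of the earlier ones. The coefficients $\alpha',\alpha''$ in the sum are determined by the earlier view. The logarithm of each noise density is $1/\sigma$-Lipschitz.

Fix a view and compare neighboring streams. For each counter, at most two inputs change, each by at most $2\Lambda$, and each input enters at most $2K$ numbers. The log-ratio of the densities is thus at most $8K\cdot K^{37}\Lambda/\sigma\le\epsilon$. ∎

### 3.2 Reduction to matching

The subroutine MATCH is given a fraction $w_i$ of each real weight and a proposed synthetic weight $q_i$. It accepts a fraction $a_i$ of the former and a fraction $h_i$ of the latter.

**Theorem 3.** *There is an online procedure MATCH that uses at most $K^{36}$ counters as in Lemma 1. In slot $i$ it reads public $w_i\in[0,1]$ and $q_i\in[0,64]$, and returns public $a_i,h_i\ge0$ with $a_i+h_i\le1$. For fixed $x,w,q$, the following hold with probability at least $1-1/N$. Here $C\ge1$ is an absolute constant and $\zeta_0=CK^{78}/\epsilon$.*

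*(a) $\pm L_J(xwa-qh)\preceq \frac CK L_J(xw+q)+\zeta_0\mathrm{Id}$ for all intervals $J$.*

*(b) $\|xw(1-a-h)\|_1\le\frac CK(\|xw\|_1+\|q\|_1+1)$.*

*(c) $\|qh\|_1\le4\|xw\|_1+\frac14\|q\|_1+1$.*

By (b), real weight that is not accepted lies mostly where the proposal is accepted. We therefore double the proposal there and try again.

> **Algorithm 1** SYNTHESIZE
>
> Set $R=\lceil\log(64D)\rceil$ and $w=\mathbf 1$. Repeat the following *epoch* $R$ times.
>
> 1. Set $w^0=w$. Throughout, write $q^\ell=2^{6+\ell-R}w^\ell$.
> 2. For $\ell=0,\dots,R-1$: let $(a^\ell,h^\ell)=\mathrm{MATCH}(w^\ell,q^\ell)$, add $q^\ell h^\ell$ to the emitted weights, and set $w^{\ell+1}=w^\ell h^\ell$.
> 3. Replace $w$ by $w-\sum_{\ell<R} w^\ell a^\ell$.
>
> All calls run concurrently and use independent randomness. In slot $i$, the algorithm executes coordinate $i$ of every line.

*Proof of Theorem 2 from Theorem 3.* There are $R^2=O(\rho K/C_0)\le K$ calls. This gives the resource bounds and, by Lemma 1, privacy. The inputs of a call depend only on $x$ and the randomness of earlier calls. Hence all calls succeed with probability at least $1-K/N\ge1-\beta$.

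*The unmatched weight halves.* Fix an epoch and let $X=\|xw^0\|_1$. We have $\|q^0\|_1\le1$ and $q^{\ell+1}=2q^\ell h^\ell$. By (c) and induction, $\|q^\ell\|_1\le16X+4$. The new value of $w$ equals
$$w^R+\sum_{\ell<R}w^\ell(1-a^\ell-h^\ell)\ \ge0 .$$
Since $w^R=q^R/64$, part (b) bounds the new value of $\|xw\|_1$ by
$$\frac{16X+4}{64}+\frac{CR}K(17X+5)\le \frac X2+1 .$$
After $R$ epochs, $\|xw\|_1\le3$. The unmatched weight then has Laplacian at most $6\,\mathrm{Id}$.

*The proposals are dominated by the input.* We claim that $L_J(q^\ell)\preceq6L_J(x)+4\zeta_0\mathrm{Id}$. This holds for $\ell=0$. Since $C/K\le1/4$, part (a) gives
$$L_J(q^{\ell+1})\preceq \tfrac52L_J(x)+\tfrac12L_J(q^\ell)+2\zeta_0\mathrm{Id},$$
which proves the claim by induction.

By (a), each call therefore has error at most $\frac{7C}KL_J(x)+2\zeta_0\mathrm{Id}$ in either direction. The total relative error is $7CR^2/K\le\rho$. The total additive error is $2R^2\zeta_0+6\le K^{80}/\epsilon$. ∎

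The rest of this section proves Theorem 3. Fix $x,w,q$.

### 3.3 A least-squares filter

Each slot has a *real port* $(i,1)$ and a *synthetic port* $(i,0)$. Give them the masses
$$\mu(i,1)=x_iw_i+1/N,\qquad \mu(i,0)=q_i+1/N .$$
Let $\mu_1$ be the mass of the real ports and $\bar\mu\le66D\le N$ the total mass. We regard functions of slots as functions of ports. For a scalar function $e$ on ports, define
$$\alpha_i(e)=\sum_y\mu(i,y)e(i,y),\qquad (\mathsf Ve)_i=\frac1\gamma\sum_{i'<i}\alpha_{i'}(e)\langle b_i,b_{i'}\rangle .$$
A counter computes $\mathsf Ve$ online, up to noise. With $\Sigma=\sum_i\alpha_i(e)b_i$,
$$\int e\,\mathsf Ve\,d\mu=\frac{|\Sigma|^2}{2\gamma}-\frac1\gamma\sum_i\alpha_i(e)^2\ \ge\ \frac{|\Sigma|^2}{2\gamma}-\frac14\int e^2d\mu. \tag{1}$$
The inequality is Cauchy–Schwarz, since each slot has mass at most $66\le\gamma/4$.

A *resistance* is a function $r\ge1$ on ports that equals 1 on synthetic ports. Put $\|f\|_r^2=\int|f|^2r^{-1}d\mu$. As $\mathsf V$ is strictly triangular, we can define the *residual* and the *prediction*
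$$e=(r+\mathsf V)^{-1}f,\qquad P_rf=\mathsf Ve=f-re .$$
This is online gradient descent for predicting $f$ from $b_i$, with step size $\mu/(\gamma r)$. It acts coordinatewise on vector-valued $f$. For $z\in\mathbb R^n$ and an interval $J$, define the *test function* $\chi_i=\langle b_i,z\rangle\mathbf 1[i\in J]$.

**Lemma 2.** *For all resistances $r,r'$:*

*(i) $\|P_rf\|_r^2+\frac12\|f-P_rf\|_r^2\le\|f\|_r^2$. In particular, $\int r|e|^2d\mu\le2\|f\|_r^2$.*

*(ii) $\|\chi-P_r\chi\|_r\le2\sqrt\gamma\,|z|$.*

*(iii) If $e,e'$ are the residuals of the same $f$ under $r,r'$, then*
$$\int|e-e'|^2d\mu+\int(r-r')(|e|^2-|e'|^2)\,d\mu\le0 .$$

*Proof.* It suffices to treat scalar functions. For (i), expand $\|re+\mathsf Ve\|_r^2$. By (1), the cross term is at least $-\frac12\int e^2d\mu\ge-\frac12\|re\|_r^2$.

For (ii), first let $J$ be a suffix. The residual $e$ of $\chi$ vanishes before $J$, so $\int e\chi\,d\mu=\langle z,\Sigma\rangle$. By (1),
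$$\tfrac34\int re^2d\mu\le\langle z,\Sigma\rangle-\frac{|\Sigma|^2}{2\gamma}\le\frac{\gamma|z|^2}2 .$$
Thus $\|\chi-P_r\chi\|_r\le\sqrt\gamma|z|$. Any interval is a difference of two suffixes.

For (iii), we have $re-r'e'=-\mathsf V(e-e')$. Multiply by $e-e'$ and integrate. Then apply (1) and the identity
$$(re-r'e')(e-e')=\tfrac{r+r'}2(e-e')^2+\tfrac{r-r'}2(e^2-e'^2).\qquad∎$$

### 3.4 The matching procedure

A *chain* is a cascade of up to $k$ filters with values in $\mathbb R^{k+1}$. Number the coordinates $0,\dots,k$. Let $\mathsf S$ move each coordinate up by one and discard the last.

Stage $j$ has two *controls*: a vector $h^j\in\{0,1\}^D$ and a resistance $r^j$. Write $H_j(i,y)=y-h^j_i$. Starting from $p^0=0$, stage $j$ computes
$$u^j=p^{j-1}+K^{-9}g^j,\qquad f^j=u^j+\eta H_j\mathsf Su^j, \tag{2}$$
$$p^j=\mathsf Ve^j+\nu^j,\qquad e^j=(f^j-p^j)/r^j. \tag{3}$$
Here $g^j_i$ has a fresh unit-variance Laplace variable in coordinate 0 and zeros elsewhere.

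The stage owns $k+1$ counters. In slot $i$, it divides their readings by $\gamma$ to obtain $p^j_i$. It then computes $e^j$ at both ports and feeds $\alpha_i(e^j)$ to the counters, clipping each coordinate of the term $x_iw_ie^j(i,1)$. Equation (3) describes the stage when nothing is clipped. The counter noise satisfies
$$\mathbb E|\nu^j_i|^2\le8K(k+1)\sigma^2/\gamma^2\le K^{-18}.$$

The controls are chosen by independent batches of chains.

> **Algorithm 2** MATCH
>
> For each $j\in[k]$ and $\ell\in\{0,\dots,6K\}$, keep a batch $(j,\ell)$ of $m$ chains. They run each stage $j'<j$ with the controls $(h^{j'},r^{j'})$. Put $r^0=1$, $r^{j,0}=r^{j-1}$, $r^j=r^{j,6K}$, and $\phi_\ell(s)=N^{6(s-3\ell+1)}$.
>
> In slot $i$, process the batches in lexicographic order.
>
> 1. Batch $(j,0)$ computes its mean $\hat c_i$ of $\langle u^j_i,\mathsf Su^j_i\rangle$ and sets $h^j_i=\mathbf 1[\hat c_i>\vartheta]$.
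> 2. Batch $(j,\ell)$, for $\ell\ge1$, runs stage $j$ with the controls $(h^j,r^{j,\ell})$. It computes its mean $\hat A_i$ of $|f^j(i,1)-p^j_i|^2$ and takes $r^{j,\ell}(i,1)$ to be the positive solution $r$ of
> $$r=r^{j,\ell-1}(i,1)+\phi_\ell(\hat A_i/r^2). \tag{4}$$
>
> Return $h_i=\frac1k\sum_jh^j_i$ and $a_i=\frac1k\sum_j(1-h^j_i)/r^{j-1}(i,1)$.

Equation (4) has a unique positive solution because its right side is positive, continuous and nonincreasing. Only the counters persist between slots, and there are at most $k(6K+1)\cdot m\cdot k(k+1)\le K^{36}$ of them. The weight $x_i$ enters only through clipped terms, as Lemma 1 requires.

We analyze the execution with clipping switched off. Lemma 4 shows that, with high probability, no term in that execution exceeds $\Lambda$. On this event the two executions coincide.

Each control depends only on its own batch and earlier batches. A *fresh chain* is one run with the controls frozen and with new randomness. From now on, $\mathbb E$ denotes expectation over a fresh chain. Every value in a fresh chain is a linear function of independent Laplace variables.

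**Concentration.** Let $Z$ be such a vector, and let $M$ be a matrix of norm at most 1. Except with probability $2^{-\Omega(K^2)}$, independent copies $Z_1,\dots,Z_m$ satisfy
$$\max_t|Z_t|^2\le K^4\,\mathbb E|Z|^2,\qquad \Big|\frac1m\sum_tZ_t^\top MZ_t-\mathbb EZ^\top MZ\Big|\le\eta\,\mathbb E|Z|^2. \tag{5}$$

To see this, normalize so that $\mathbb E|Z|^2=1$. The law of $Z$ is log-concave, so $\Pr[|Z|>t]\le2e^{-ct}$ for an absolute $c>0$ (Borell, 1974). This proves the first bound. It also shows that $Z^\top MZ$ has variance $O(1)$, and that truncation at $\pm K^4$ changes its mean by $2^{-\Omega(K^2)}$. Bernstein's concentration inequality gives the second bound, since $m\eta^2$ and $m\eta/K^4$ are $\Omega(K^2)$.

We apply (5) at most $D\cdot K^{O(1)}$ times, each time conditionally on earlier batches. All applications succeed with probability at least $1-1/N$, and we assume this below.

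### 3.5 The energy stays small

Write $\|\cdot\|_{(j)}$ and $\langle\cdot,\cdot\rangle_{(j)}$ for the norm and inner product of $r^j$, and let $P_j=P_{r^j}$. Resistances increase with $j$, so these norms decrease. Define
$$\mathcal E_j=\mathbb E\|p^j\|_{(j)}^2,\qquad G_j=\mathbb E\|f^j-\nu^j\|_{(j-1)}^2 .$$

**Lemma 3.** *For every $j$, both $\mathcal E_j$ and $G_j$ are $O(K^{-9}\bar\mu)$. Moreover, Theorem 3(c) holds.*

*Proof.* The threshold rule gives $H_j(i,y)(\hat c_i-\vartheta)\le0$ at both ports. By (5),
$$H_j\,\mathbb E\langle u^j,\mathsf Su^j\rangle\le\vartheta H_j+\eta\,\mathbb E|u^j|^2 .$$
Let $\theta_j=\sum_i\mu(i,0)h^j_i$, so that $\int H_j/r^{j-1}\,d\mu\le\mu_1-\theta_j$. Expanding (2) and using $2\eta\vartheta=K^{-17}$ gives
$$\mathbb E\|f^j\|_{(j-1)}^2\le(1+3\eta^2)(\mathcal E_{j-1}+K^{-18}\bar\mu)+K^{-17}(\mu_1-\theta_j). \tag{6}$$

By (3), $p^j=P_jf^j+(\nu^j-P_j\nu^j)$. The two terms are independent and centered. Lemma 2(i) therefore gives $\mathcal E_j\le\mathbb E\|f^j\|_{(j-1)}^2+2K^{-18}\bar\mu$. Since $(1+3\eta^2)^k\le3$, unrolling yields
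$$0\le K^{17}\mathcal E_j\le3j\Big(\mu_1+\frac{4\bar\mu}K\Big)-\sum_{j'\le j}\theta_{j'} .$$
This bounds $\mathcal E_j$, and (6) then bounds $G_j$. Taking $j=k$ gives $\|qh\|_1\le3\mu_1+12\bar\mu/K$, which implies (c). ∎

### 3.6 Bounding the influence of every edge

Rule (4) bounds the residuals of the batch that applies it. We need a bound for fresh chains, at every real port. We show that each repair round halves the remaining correction, up to a negligible term, so that $6K$ rounds suffice.

**Lemma 4.** *For every $j$, we have $\int(r^j-r^{j-1})\,d\mu=O(K^{-9}\bar\mu)$ and $\mathbb E|e^j(i,1)|^2\le38K$ for all $i$. Moreover, no term exceeds the clipping level, and Theorem 3(b) holds.*

*Proof.* Fix $j$ and let $G=G_j\le N$. In this proof, functions and integrals are restricted to real ports. For a resistance $r\ge r^{j-1}$, let
$$e(r)=(r+\mathsf V)^{-1}(f^j-\nu^j),\qquad s(r)=\mathbb E|e(r)|^2 .$$
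In round $\ell$, let $\hat s(r)$ be the mean of $|e(r)|^2$ over batch $(j,\ell)$. Averaging Lemma 2(iii) gives
$$\int(r-r')\big(s(r)-s(r')\big)\,d\mu\le0, \tag{7}$$
and the same inequality for $\hat s$. By Lemma 2(i), together with (5) for $\|f^j-\nu^j\|_{(j-1)}^2$, every such $r$ satisfies
$$\int r\,s(r)\,d\mu\le2G,\qquad\int r\,\hat s(r)\,d\mu\le4G. \tag{8}$$

Rule (4) says that $r^{j,\ell}=r^{j,\ell-1}+\hat\psi_\ell$, where $\hat\psi_\ell=\phi_\ell(\hat s(r^{j,\ell}))$. Define its ideal counterpart by
$$r^*_\ell=r^{j,\ell-1}+\psi_\ell,\qquad\psi_\ell=\phi_\ell(s(r^*_\ell)).$$
Like (4), this has a unique solution, found slot by slot. It depends only on batches before $(j,\ell)$.

Every port has mass at least $1/N$, and $\phi_\ell(s)\ge N^6$ for $s\ge3\ell$. So (8) forces the pointwise bounds
$$s(r^*_\ell)\le3\ell,\qquad \hat s(r^{j,\ell})\le3\ell. \tag{9}$$
Put $\Psi_\ell=\int\psi_\ell\,d\mu$ and $\Delta_\ell=\int|\hat\psi_\ell-\psi_\ell|\,d\mu$.

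*Step 1: the actual correction is close to the ideal one.* By (5) and (9), $|\hat s(r^*_\ell)-s(r^*_\ell)|\le18K\eta=9K^{-3}$. Also,
$$\ln(\hat\psi_\ell/\psi_\ell)=6\ln N\cdot\big(\hat s(r^{j,\ell})-s(r^*_\ell)\big).$$
Applying (7) for $\hat s$ to the pair $r^{j,\ell},r^*_\ell$ gives
$$\int(\hat\psi_\ell-\psi_\ell)\ln(\hat\psi_\ell/\psi_\ell)\,d\mu\le54K^{-2}\Delta_\ell .$$
For positive numbers, $(a-b)\ln(a/b)\ge(a-b)^2/(a+b)$. By Cauchy–Schwarz, the left side is therefore at least $\Delta_\ell^2/(2\Psi_\ell+\Delta_\ell)$. Hence
$$\Delta_\ell\le216K^{-2}\Psi_\ell. \tag{10}$$

*Step 2: the next correction is small.* Let $t=s(r^*_{\ell+1})-s(r^*_\ell)$, so $|t|\le18K$ by (9). Since $r^*_{\ell+1}-r^*_\ell=\psi_{\ell+1}+\hat\psi_\ell-\psi_\ell$, inequality (7) gives
$$\int\psi_{\ell+1}\,t\,d\mu\le18K\Delta_\ell .$$
At a port where $s(r^*_{\ell+1})\ge3\ell+1$, we have $t\ge1$. At every other port, $\psi_{\ell+1}\le N^{-6}$. With (10), this gives
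$$\Psi_{\ell+1}\le18K\Delta_\ell+19KN^{-6}\bar\mu\le\tfrac12\Psi_\ell+19KN^{-6}\bar\mu .$$
Splitting according to whether $s(r_1^*)\ge1$ and using (8) gives $\Psi_1\le2G+N^{-6}\bar\mu$. Therefore
$$\Psi_\ell\le2^{2-\ell}G+38KN^{-6}\bar\mu. \tag{11}$$

*Step 3: conclusions.* By (10), (11) and Lemma 3,
$$\int(r^j-r^{j-1})\,d\mu\le2\sum_\ell\Psi_\ell=O(K^{-9}\bar\mu).$$
The same inequalities give $\Delta_{6K}\le N^{-4}$. By (8), $s(r)\le2N^2$ pointwise. Lemma 2(iii) now gives
$$\mathbb E\int|e(r^j)-e(r^*_{6K})|^2d\mu\le2N^2\Delta_{6K}\le2N^{-2}.$$
So the expected squared difference is at most 1 at every real port. With (9), we get $s(r^j)\le2(18K+1)\le38K$.

In stage $j$, a chain of batch $(j,\ell)$ has $|e^j(i,1)|^2\le18Km\le\Lambda^2$ by (9). A chain of a batch $(j',\ell)$ with $j'>j$ is fresh for stage $j$, so (5) gives $|e^j(i,1)|^2\le38K^5\le\Lambda^2$. Thus no term exceeds the clipping level.

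Finally,
$$1-a_i-h_i=\frac1k\sum_j(1-h^j_i)\Big(1-\frac1{r^{j-1}(i,1)}\Big)\in[0,\ r^k(i,1)-1].$$
Since $\int(r^k-1)\,d\mu=O(kK^{-9}\bar\mu)=O(\bar\mu/K)$, part (b) follows. ∎

### 3.7 Small energy implies spectral approximation

Fix $z$ and $J$, with test function $\chi$. By the definitions of $a$ and $h$,
$$\frac1k\sum_j\langle\chi,H_j\chi\rangle_{(j-1)}=\sum_{i\in J}\langle b_i,z\rangle^2\big(\mu(i,1)a_i-\mu(i,0)h_i\big). \tag{12}$$
Up to an error of $4D|z|^2/N\le|z|^2$, this equals $z^\top L_J(xwa-qh)z$. Up to the same error, $\|\chi\|_{(0)}^2=z^\top L_J(xw+q)z$. The next lemma therefore gives Theorem 3(a) and completes the proof. It uses no further random event, so it holds for all $z$ and $J$ at once.

**Lemma 5.** *The quantity (12) has absolute value $O\big(K^{-1}\|\chi\|_{(0)}^2+K^{19}\gamma|z|^2\big)$.*

*Proof.* Put
$$X_j=\|\chi\|_{(j)}^2,\qquad d=2k\sqrt\gamma|z|,\qquad B=X_0+K^4d^2 .$$
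We must prove the bound $O(B/K)$. Each $P_j$ is a contraction from $\|\cdot\|_{(j-1)}$ to $\|\cdot\|_{(j)}$. By Lemma 2(ii) and telescoping, a product $P_jP_{j-1}\cdots P_{j'}$ moves $\chi$ by at most $d$ in $\|\cdot\|_{(j)}$.

Split the stages into $K^2$ blocks of length $K^6$, and fix a block $(j_0,j_1]$. For complex $\omega$, define an operator on scalar functions and a polynomial:
$$\Pi(\omega)=P_{j_1}(1+\omega\eta H_{j_1})\cdots P_{j_0+1}(1+\omega\eta H_{j_0+1})=\sum_l\omega^l\Pi_l,$$
$$F(\omega)=\sum_l\omega^l\langle\chi,\Pi_l\chi\rangle_{(j_1)} .$$

*Step 1: the coefficients of $F$ are at most $NB$.* The shift $\mathsf S$ plays the role of $\omega$ in (2). Thus the Laplace variables of $g^{j_0+1}$ reach coordinate $l$ of $p^{j_1}$ through the operator $K^{-9}\Pi_l$. They are independent of all other noise. If $\delta_i$ is the indicator of slot $i$, it follows that
$$\sum_i\|\Pi_l\delta_i\|_{(j_1)}^2\le K^{18}\mathcal E_{j_1}=O(K^9D).$$
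As $\sum_i\chi_i^2\le2D|z|^2$, Cauchy–Schwarz gives $\|\Pi_l\chi\|_{(j_1)}\le N|z|$. Each coefficient of $F$ is therefore at most $N|z|\sqrt{X_0}\le NB$ in absolute value.

*Step 2: the derivative of $F$ at zero is small.* Let $\omega$ be purely imaginary with $|\omega|\le1/2$. Since $H_j$ is real, $|1+\omega\eta H_j|\le\sqrt{1+\eta^2}$. Hence $|F(\omega)|\le2B$.

By Step 1, the terms of degree above $K$ contribute at most $NB2^{-K}=B$. The truncation of $F$ to degree $K$ is thus bounded by $3B$ on this segment. Bernstein's polynomial inequality states that $|p'(0)|\le K\max_{[-1,1]}|p|$ when $\deg p\le K$. After rescaling, it gives
$$|F'(0)|\le6KB. \tag{13}$$

*Step 3: the derivative measures the mismatch.* Let $U_j=P_{j-1}\cdots P_{j_0+1}$ and $Q_j=P_{j_1}\cdots P_j$. Let $Q_j^*$ be the adjoint of $Q_j$ as a map from $\|\cdot\|_{(j-1)}$ to $\|\cdot\|_{(j_1)}$. Then
$$F'(0)=\eta\sum_{j_0<j\le j_1}\langle Q_j^*\chi,H_jU_j\chi\rangle_{(j-1)} .$$
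We have $\|U_j\chi-\chi\|_{(j-1)}\le d$ and $\|U_j\chi\|_{(j-1)}\le\sqrt{X_0}$. Since $Q_j^*$ is a contraction,
$$\|Q_j^*\chi-\chi\|_{(j-1)}^2\le X_{j_1}-2\langle\chi,Q_j\chi\rangle_{(j_1)}+X_{j_0}\le X_{j_0}-X_{j_1}+2d\sqrt{X_0}.$$
Now $|H_j|\le1$ and $d\le\sqrt B/K^2$. Each inner product in $F'(0)$ therefore differs from $\langle\chi,H_j\chi\rangle_{(j-1)}$ by at most $\sqrt{X_0(X_{j_0}-X_{j_1})}+3B/K$. Dividing (13) by $\eta K^6=K^2/2$ gives
$$\Big|\frac1{K^6}\sum_{j_0<j\le j_1}\langle\chi,H_j\chi\rangle_{(j-1)}\Big|\le\frac{15B}K+\sqrt{X_0(X_{j_0}-X_{j_1})}.$$

Average over the $K^2$ blocks. The differences $X_{j_0}-X_{j_1}$ sum to at most $X_0$. By Cauchy–Schwarz, the last term averages to at most $X_0/K$. ∎

**Remark 1.** Theorem 2 also tolerates $s$ further intrusions at times fixed in advance. After each one, add fresh $\mathrm{Lap}(\sigma)$ noise to every open accumulator. The proof of Lemma 1 applies with the same $\epsilon$. The variance bound for a reading grows by a factor of at most $s+1$. It suffices to multiply $\gamma$, and hence the additive error, by $\sqrt{s+1}$.

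## 4 Applications of Theorem 1 and lower bounds

Let $\mathcal G$ be the graph of the current window, $\widetilde{\mathcal G}$ the output, and $\zeta=\widetilde O(1/\epsilon)$ the error in Theorem 1. The applications below are post-processing, so they can be repeated after every update.

**Cut queries.** Let $\Phi_S$ be the weight of the cut $(S,[n]\setminus S)$. Simultaneously for all $S$,
$$|\Phi_S(\widetilde{\mathcal G})-\Phi_S(\mathcal G)|\le\rho\,\Phi_S(\mathcal G)+\zeta\,\frac{|S|(n-|S|)}n .$$
For balanced cuts this matches the static bound of Eliáš et al. (2026), up to the factors hidden in $\widetilde O$. For unbalanced cuts the error scales with the smaller side.

**Optimization problems on graphs.** Running the algorithm of Goemans and Williamson (1995) on $\widetilde{\mathcal G}$ gives a cut of weight at least $(0.878-O(\rho))\mathrm{OPT}-O(n\zeta)$ in $\mathcal G$. Running that of Arora, Rao and Vazirani (2009) gives a set whose sparsity $\Phi_S(\mathcal G)/(|S|(n-|S|))$ is $O(\sqrt{\log n})(\mathrm{OPT}+\zeta/n)$. Both additive terms improve on Arora et al. (2021) by a factor of about $\sqrt n$.

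**Lower bounds.** Relative error is necessary: for constant $\epsilon$ and $\rho=0$, even static algorithms incur spectral error $\Omega(\sqrt n)$ (Fan et al., 2026, Theorem 3).

Additive error $\Omega(\min\{W,\log(n)/\epsilon\})$ is also necessary. Insert $\lceil4\zeta\rceil+1$ copies of one of $\lfloor n/2\rfloor$ disjoint edges. If they fit in the window, the output degrees identify the edge. For success probability $2/3$, group privacy then gives $\frac23\lfloor n/2\rfloor e^{-\epsilon(4\zeta+2)}\le1$.

Similarly, when $W\ge n(4\zeta+2)$, the output identifies an arbitrary subset of these edges. So $\Omega(n)$ bits of memory are needed.

Finally, $\sqrt n$ is the right order for the Gaussian mechanism applied to any linear measurements fixed in advance. This includes noisy adjacency matrices and their sums over time intervals.

**Theorem 4.** *Suppose an algorithm sees only $\sum_ix_i\varphi_i+Z$. Here the vectors $\varphi_i$ are fixed and have norm at most $\tau$, and $Z$ is a standard Gaussian vector of any dimension. Suppose that on every stream of $\binom n2$ updates it returns a $(1/2,\zeta)$-approximation with probability at least $2/3$. Then $\zeta=\Omega(\min\{n,\sqrt n/\tau\})$.*

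*Proof.* We may assume that $n$ is large and $0<\theta:=17\zeta/n\le1$. Choose $s\in\{\pm1\}^n$ uniformly. Stream the pairs in a fixed order, giving $uv$ the weight $\theta(1+s_us_v)/2$. For $s'\in\{\pm1\}^n$, the resulting Laplacian $L$ satisfies
$$s'^\top Ls'=\tfrac\theta2\big(n^2+\langle s,\mathbf 1\rangle^2-\langle s',\mathbf 1\rangle^2-\langle s,s'\rangle^2\big).$$

Let $s'$ minimize $s'^\top\widetilde Ls'$ subject to $|\langle s',\mathbf 1\rangle|\le n/2$. With probability at least $1/2$, the output is accurate and $s$ is feasible. Since $s^\top Ls=0$, we then have $s'^\top Ls'\le4\zeta n<\theta n^2/4$. This forces $|\langle s,s'\rangle|>n/2$.

For $s'$ independent of $s$, that event has probability at most $2e^{-n/8}$. By Fano's inequality, the sketch carries $\Omega(n)$ nats of information about $s$.

The information through a standard Gaussian channel is at most half the total variance of its input. The products $s_us_v$ are uncorrelated, so the information is at most $\theta^2n^2\tau^2/16=O(\zeta^2\tau^2)$. ∎

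## 5 Conclusion and big picture

A server can track the spectrum of an evolving graph, up to a small relative error, without retaining any of its edges. Polylogarithmic additive error and nearly linear space suffice, even under pure privacy of the memory and of all outputs. The $\sqrt n$ error of the Gaussian mechanism comes from fixing the measurements in advance, and feedback removes it.

Three questions remain open: the correct powers of $\log(nW)$ and $1/\rho$, whether the update time can be polylogarithmic, and whether the same accuracy is possible under pan-privacy when edges can be explicitly deleted.
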